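\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Discrepancy of Sequential Jittered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jittered sampling divides $[0,1]^d$ into $N$ cells of volume $1/N$ and draws a uniform point from each. We ask what is gained if the cells are announced in $r$ rounds, each after the points of the earlier rounds have been seen. For fixed $d\geq 2$ we prove that, up to constants depending on $d$,
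$$\inf\ \EE D_N^*(\Pset)\asymp \frac{1}{N^{\frac12+\frac1{2d}}}\left(1+\frac{\log N}{r}\right)^{\frac12}.$$
The factor $(\log N)^{1/2}$, which Doerr showed to be present for the cubic grid, can thus be removed by choosing nothing but the shapes of the cells, and on the order of $\log N$ rounds are necessary and sufficient for this. Our cells are boxes, no point is moved or discarded, and the sample remains unbiased. We also prove that for the discrepancy with respect to all half-spaces, no number of rounds removes the logarithm.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.}
The star discrepancy of $N$ points $\Pset=\{X_1,\dots,X_N\}\subset[0,1]^d$ is
$$D_N^*(\Pset)=\sup_{x\in[0,1]^d}\left|\frac{\#\{i: X_i\in[0,x]\}}{N}-|[0,x]|\right|.$$
Classical jittered sampling takes $N=m^d$ and draws one uniform point from each cube of the grid of mesh $1/m$. Pausinger \& Steinerberger \cite{ps}, making an upper bound of Beck \cite{beck} explicit, proved for large $N$ that
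\begin{equation}\label{eq:ps}
\frac{d}{10}\,N^{-\frac12-\frac1{2d}}\leq \EE D_N^*(\Pset)\leq \sqrt{d\log N}\,N^{-\frac12-\frac1{2d}}.
\end{equation}
Doerr \cite{doerr} showed that for $d\geq2$ the logarithm is really there.

The paper \cite{ps} also considers arbitrary partitions into $N$ sets of equal measure and asks which one is best. Its \emph{partition principle} says that none of them is worse than independent uniform points in mean square $\mathcal L_2$-discrepancy. The proof needs only that the errors made in different cells are centered and orthogonal. They remain so if each cell is chosen after the points in the earlier cells have been seen. This suggests a question that we have not found in the literature: \emph{is anything gained by not fixing the partition in advance?}

\subsection{Main result.}
A \emph{sequential jittered sample} is generated as follows. For $i=1,\dots,N$ we choose a set $\Omega_i\subset[0,1]^d$ of measure $1/N$ that is disjoint from $\Omega_1,\dots,\Omega_{i-1}$, and then receive a uniformly distributed point $X_i\in\Omega_i$. The \emph{cell} $\Omega_i$ may depend measurably on $X_1,\dots,X_{i-1}$. At the end the cells partition the cube up to a null set, and each holds one point.

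The rule uses \emph{$r$ rounds} if the cells are announced in $r$ batches, possibly empty. Each batch, including its size, depends only on the points of the earlier batches. Thus $r=1$ means a fixed partition, and $r\geq N$ is no restriction. Our lower bounds extend to rules with additional randomness by conditioning on it.

The sampler has little control. Whatever it does, the error in any given box is a martingale, so an error that has been made is never corrected on average. The shapes of the cells only decide where the future variance goes. It turns out that this is enough.

\begin{thm}\label{main}
For every $d\geq2$ there are $c,C>0$, depending only on $d$, such that for all $N\geq2$ and $r\geq1$
$$\frac{c}{N^{\frac12+\frac1{2d}}}\left(1+\frac{\log N}{r}\right)^{\frac12}\leq\inf\ \EE D_N^*(\Pset)\leq\frac{C}{N^{\frac12+\frac1{2d}}}\left(1+\frac{\log N}{r}\right)^{\frac12},$$
where the infimum ranges over all sequential jittered samples with $N$ points and $r$ rounds. The upper bound is achieved by an explicit rule whose cells are axis-parallel boxes. Moreover, every sequential jittered sample satisfies
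\begin{equation}\label{eq:whp}
\PP\left(D_N^*(\Pset)\leq c\,N^{-\frac12-\frac1{2d}}\right)\leq 2\exp\left(-cN^{\frac1d}\right).
\end{equation}
\end{thm}

In every fixed dimension $d\geq 2$ this has three consequences.
\begin{enumerate}
\item The order in $N$ of the \emph{lower} bound in \eqref{eq:ps} is attained by sequential jittered sampling, although no fixed partition into sets of equal measure attains it.
\item On the order of $\log N$ rounds are needed for this, and further rounds gain at most a constant.
\item No rule reaches a better order, except with the small probability in \eqref{eq:whp}.
\end{enumerate}

\subsection{Relationship with prior results.}
The closest result is that of Doerr \cite{doerr}: for $m\geq d\geq2$, the grid has
$$\EE D_N^*(\Pset)\asymp d\,\sqrt{1+\log(m/d)}\;N^{-\frac12-\frac1{2d}}$$
with absolute constants. (A bound for the grid without the logarithm is asserted in \cite[(12)]{xu}; it is incompatible with this theorem.) Unlike \cite{doerr,ps}, we do not track the dependence on $d$. Kiderlen \& Pausinger extended the partition principle to $\mathcal L_p$, $1<p<\infty$, in \cite{kp1}, and showed in \cite{kp2} that the grid does not minimize the mean square $\mathcal L_2$-discrepancy. Partitions by recursive splitting are used for jittered sampling in \cite{kd}. In all these works the partition is fixed beforehand.

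Adaptive stratification in numerical integration, as in \cite{efjm}, has a different aim: it learns about an unknown integrand. Here nothing is unknown, and the sampler reacts only to its own noise. If one is allowed to reject points \cite{dfgr} or to move some of them \cite{sv}, then errors can be corrected and much smaller discrepancies are possible.

Several ideas in our upper bound have well-known sources. Spencer \cite{spencer} removed the logarithm of a union bound in combinatorial discrepancy. The algorithms of Bansal \cite{bansal} and Lovett \& Meka \cite{lm} do so with a random walk whose variance is reduced along the constraints that have become dangerous, and our levels follow this idea. Choosing a structure that is rarely crossed by the test sets of large weight goes back to Chazelle \& Welzl \cite{cw}. Dyadic chaining for the star discrepancy appears in Aistleitner \cite{ais}. The difficulty particular to our problem is that the volume of a cell is prescribed, so variance taken away in one coordinate direction reappears in the others.

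\subsection{Half-spaces.}
Our rule flattens cells along a few dangerous hyperplanes. This relies on the faces of the test sets having only $d$ directions. Consider instead
$$D_N^{\mathcal H}(\Pset)=\sup_{H}\left|\frac{\#\{i:X_i\in H\}}{N}-|H\cap[0,1]^d|\right|,$$
where $H$ ranges over all half-spaces. For the grid, Beck's argument bounds this by a multiple of $\sqrt{\log N}\,N^{-1/2-1/(2d)}$. The best point sets achieve the order $N^{-1/2-1/(2d)}$, by results of Alexander \cite{alex} and Matou\v{s}ek \cite{mat}. One might hope that sequential jittered sampling reaches this optimum. It does not.

\begin{thm}\label{half}
For every $d\geq2$ and $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ such that every sequential jittered sample with $N\geq N_0$ points, in any number of rounds, satisfies
$$\PP\left(D_N^{\mathcal H}(\Pset)\geq c\,\frac{(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}\right)\geq1-\varepsilon.$$
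\end{thm}

For half-spaces the grid is therefore optimal, up to a constant depending on $d$, among all sequential rules with arbitrary measurable cells.

\subsection{Open questions.}
\textbf{Few directions.} The two theorems treat the coordinate directions and all directions.
\begin{quote}
\textbf{Question.} Consider half-planes with $k$ equally spaced normal directions, $4\leq k\leq\sqrt N$. Is the best expected discrepancy of a sequential jittered sample of order $\sqrt{\log k}\,N^{-3/4}$?
\end{quote}

\textbf{The dimension.} Our constants are large, and we make no claim for practical sample sizes.
\begin{quote}
\textbf{Question.} How do the best constants in Theorem \ref{main} depend on $d$?
\end{quote}

\subsection{Organization of the paper.}
Section 2 describes the rule informally in the plane. Section 3 constructs the cells and splits the discrepancy function into contributions of faces. Sections 4 and 5 prove the upper and the lower bounds of Theorem \ref{main}. Section 6 collects remarks, and Section 7 proves Theorem \ref{half}.

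Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line. We write $\Fs_i=\sigma(X_1,\dots,X_i)$ and, for measurable $A\subset[0,1]^d$,
$$p_i(A)=N|\Omega_i\cap A|,\qquad \Delta_i(A)=\sum_{s\leq i}\big(\one_A(X_s)-p_s(A)\big).$$
Then $\Delta_i(A)$ is a martingale. On every outcome
\begin{equation}\label{eq:total}
\sum_{i=1}^Np_i(A)=N|A|,\qquad\text{so that}\qquad \Delta_N(A)=\#\{i:X_i\in A\}-N|A|.
\end{equation}

\section{The idea in two dimensions}

This section is an outline only, and the proofs do not depend on it. Let $N=m^2$. The upper edge of a test box runs through a horizontal strip of $m$ squares. It contributes a sum of at most $m$ centered variables, typically of size $\sqrt m$. The worst of the $m$ strips contributes about $\sqrt{m\log m}$, and this is the source of the logarithm.

Now cut the same strip into rectangles of width $L/m$ and height $1/(Lm)$; see Figure \ref{fig}. A horizontal line meets only $m/L$ of them. The price is that a vertical line meets $L$ cells of this strip instead of one. The price is negligible if far fewer than $m/L$ strips are treated in this way.

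\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.75]
\draw[gray] (0,0) grid (8,1);
\draw[dashed,thick] (-0.3,0.62)--(8.3,0.62);
\foreach \y in {0,0.25,0.5,0.75,1} \draw[gray] (10,\y)--(18,\y);
\foreach \x in {10,14,18} \draw[gray] (\x,0)--(\x,1);
\draw[dashed,thick] (9.7,0.62)--(18.3,0.62);
\end{tikzpicture}
\caption{Two partitions of a strip into eight cells of equal area. The line cuts eight cells on the left and two on the right.}\label{fig}
\end{figure}

We do not know beforehand which strips will be bad. So we use a fraction $1/r$ of every strip in each round and watch the sums. Once the sum of a strip exceeds a large multiple of $\sqrt m$, we make its remaining cells flatter. The sum keeps moving, but more slowly, and we give it a new allowance half as large as the first. If it exceeds that too, we flatten again. The allowances are summable, and very few strips are flattened many times. Finally, we can react only at the end of a round, and within one round a sum may move by $\sqrt{(m/r)\log N}$. This is the second term in Theorem \ref{main}.

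\section{Tools for the general case}

In this section $N=m^d$, where $m$ is a power of two that is large in terms of $d$, and $r\leq\log N$ is a power of two. Put
$$V=m^{d-1},\qquad n=m/r,\qquad K=\lceil\log_2\log N\rceil.$$
Dyadic intervals are open on the left and closed on the right, and we work in $(0,1]^d$.

\subsection{Blocks, slices and levels.}
A \emph{block} is a dyadic cube of side $1/r$. The block with index $(b_1,\dots,b_d)\in\{1,\dots,r\}^d$ will be divided into cells in the round whose number is congruent to $b_1+\dots+b_d$ modulo $r$. A hyperplane $\{y_j=t\}$ with $0<t\leq1$ then meets $r^{d-2}$ blocks of each round.

A \emph{slice} in direction $j$ is a set $\{y:y_j\in J\}$, where $J$ is a dyadic interval of length $1/m$. A \emph{group} consists of the $n$ slices in one direction whose intervals lie in a given dyadic interval of length $1/r$.

Every slice has a \emph{level} $k\in\{0,\dots,K+1\}$, which may change between rounds. Nothing in this section depends on how it changes. The levels are \emph{admissible} if no slice has level $K+1$ and, for $1\leq k\leq K$, every group contains at most $2^{-100k}n$ slices of level at least $k$.

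Given admissible levels, put $W_j(t)=2^{24k}$, where $k$ is the level of the slice in direction $j$ whose interval contains $t$. Let $G_j(t)$ be the largest average of $W_j$ over a dyadic interval that contains $t$ and has length between $1/m$ and $1/r$. Then
$$1\leq W_j\leq G_j\leq(2\log N)^{24}.$$
On each dyadic interval of length $1/r$, the average of $W_j^4$ is at most $\sum_k2^{96k-100k}\leq2$. By Doob's maximal inequality, the average of $G_j^4$ is at most $2(4/3)^4$. Consequently
\begin{equation}\label{eq:H}
H_j(y)=4\sum_{l\neq j}G_l(y_l)\qquad\text{satisfies}\qquad\int_{B\cap\{y_j=t\}}H_j^4\leq Cr^{1-d}
\end{equation}
for every block $B$ and every $t$, the integral being $(d-1)$-dimensional.

\subsection{The cells.}\label{sec:cells}
Given admissible levels, we divide a block by repeated bisection. As long as a box $I_1\times\dots\times I_d$ has volume greater than $1/N$, we halve a side $I_j$ for which
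$$|I_j|\max_{I_j}W_j$$
is largest, taking the smallest such $j$. This produces $n^d$ dyadic boxes of volume $1/N$.

\begin{lem}\label{shape}
If $\Omega=I_1\times\dots\times I_d$ is one of these cells and $y\in\Omega$, then for every $j$
$$m|I_j|\leq W_j(y_j)^{-\frac13}H_j(y).$$
\end{lem}

\begin{proof}
Choose $l\neq j$ with $|I_l|$ minimal, and put $\alpha=m|I_j|$ and $\beta=m|I_l|$. Since $|\Omega|=m^{-d}$, we have $\alpha\beta^{d-1}\leq1$.

If the $l$-th side was never halved, then all sides other than $I_j$ have length $1/r$. In that case $\alpha=n^{1-d}\leq(2\log N)^{-8}$ and we are done.

Otherwise let $I'$ be the dyadic parent of $I_l$. When $I'$ was halved, the $j$-th side contained $I_j$, so
$$\alpha W_j(y_j)\leq2\beta\max_{I'}W_l\leq 2\beta\max(1,2\beta)\,G_l(y_l).$$
The second inequality holds because $I'$ either lies in one dyadic interval of length $1/m$ or is a union of $2\beta$ of them. If $\alpha\geq1$, then $\beta\leq1$ and $\alpha\leq4G_l(y_l)/W_j(y_j)$. If $\alpha<1$, then $\beta\leq1/\alpha$ and $\alpha^3\leq4G_l(y_l)/W_j(y_j)$. Both imply the claim, since $G_l,W_j\geq1$.
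\end{proof}

Let $\nu_j(\Omega)=\max(1,m|I_j|)$ be the number of slices in direction $j$ that meet $\Omega$. The lemma gives
\begin{equation}\label{eq:nu}
\nu_j(\Omega)\leq H_j(y)\leq C(\log N)^{24}\qquad\text{for all }y\in\Omega.
\end{equation}

\subsection{Decomposition into faces.}
Let $z$ be the uniform point of a cell $\Omega=I_1\times\dots\times I_d$, and let $\EE_\Omega$ denote expectation over $z$ alone. For $x\in(0,1]^d$ put $\xi_l=\one\{z_l\leq x_l\}$, $\bar\xi_l=\EE_\Omega\xi_l$ and
$$g_j(\Omega,x)=(\xi_j-\bar\xi_j)\prod_{l<j}\xi_l\prod_{l>j}\bar\xi_l.$$
The coordinates of $z$ are independent, so $\EE_\Omega g_j=0$. Also $|g_j|\leq1$, and $g_j(\Omega,x)=0$ unless $x_j\in I_j$. The sum over $j$ telescopes to $\prod_l\xi_l-\prod_l\bar\xi_l$. Hence, if all cells are boxes,
\begin{equation}\label{eq:faces}
\Delta_N([0,x])=\sum_{j=1}^d\sum_{i=1}^Ng_j(\Omega_i,x).
\end{equation}
We charge the $j$-th inner sum to the slice in direction $j$ that contains $x$.

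For a slice $S$ and $k\leq K$, let $\Cset(S,k)$ be the collection of all cells made in those rounds in which the levels are admissible and $S$ has level $k$. The next lemma says that a higher level means less variance. It holds on every outcome.

\begin{lem}\label{variance}
Let $S$ be a slice in direction $j$ and let $x,x'\in S$.
\begin{enumerate}
\item[(a)] The sum of $\nu_j(\Omega)$ over the cells $\Omega\in\Cset(S,k)$ with $x_j\in I_j$ is at most $C2^{-8k}V$. The cells of any one round contribute at most $C2^{-8k}V/r$ to this sum.
\item[(b)] If $|x_j-x_j'|\leq\delta/m$ and $|x_l-x_l'|\leq\delta$ for all $l\neq j$, then
$$\sum_{\Omega\in\Cset(S,k)}\nu_j(\Omega)\,\EE_\Omega\big(g_j(\Omega,x)-g_j(\Omega,x')\big)^2\leq C2^{-4k}\delta^{\frac12}V.$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $E$ be the union of the cells in $\Cset(S,k)$. It is a union of blocks. On each of them we let $H_j$ be the function from the round in which that block was divided.

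If $x_j\in I_j$, the section of $\Omega$ by $\{y_j=x_j\}$ has $(d-1)$-dimensional measure $1/(Vm|I_j|)$. On this section, $\nu_j(\Omega)\,m|I_j|\leq2^{-8k}H_j^2$ by Lemma \ref{shape} and \eqref{eq:nu}. So for $l\neq j$ and every interval $A\subset(0,1]$,
\begin{equation}\label{eq:section}
\sum_{\Omega\in\Cset(S,k):\,x_j\in I_j}\nu_j(\Omega)\frac{|I_l\cap A|}{|I_l|}\leq2^{-8k}V\int_{E\cap\{y_j=x_j,\ y_l\in A\}}H_j^2\leq C2^{-8k}|A|^{\frac12}V,
\end{equation}
where the last step uses Cauchy--Schwarz and \eqref{eq:H}. Taking $A=(0,1]$ gives the first claim in (a). For a single round the integral extends over $r^{d-2}$ blocks, each contributing at most $Cr^{1-d}$. This gives the second claim.

In (b) we may change one coordinate at a time, at the cost of a factor depending on $d$. Suppose that $x$ and $x'$ differ only in coordinate $l$. Let $A$ be the interval between $x_l$ and $x_l'$, and put $q=|I_l\cap A|/|I_l|$.

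If $l\neq j$, the expectation in (b) is at most $q\,\one\{x_j\in I_j\}$, and \eqref{eq:section} applies.

If $l=j$, the expectation is at most $q(1-q)$. This vanishes unless $I_j$ contains $x_j$ or $x_j'$, so by (a) the sum is at most $C2^{-8k}V$. By \eqref{eq:H} and \eqref{eq:nu}, the sum is also at most
$$\sum_{\Omega\in\Cset(S,k)}\nu_j(\Omega)\,q\leq N\int_{E\cap\{y_j\in A\}}H_j\leq CN|A|\leq C\delta V.$$
The geometric mean of the two bounds is the desired estimate.
\end{proof}

\subsection{Links.}
Put $T=\lceil\frac{d+1}{2}\log_2m\rceil$ and $\Gamma=(2^{-T}\mathbb Z)^d\cap(0,1]^d$. Rounding the corner of a box up and down to multiples of $2^{-T}$ gives
\begin{equation}\label{eq:net}
ND_N^*(\Pset)\leq\max_{x\in\Gamma}|\Delta_N([0,x])|+dN2^{-T}\leq\max_{x\in\Gamma}|\Delta_N([0,x])|+d\sqrt V.
\end{equation}

Let $S$ be a slice in direction $j$. For $x\in S$ and $0\leq a\leq T$, define $\pi_ax\in S$ by rounding $x_j$ up to a multiple of $2^{-a}/m$ and the other coordinates up to multiples of $2^{-a}$. A \emph{link of $S$ of order $a$} is one of the functions
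$$\varphi(\Omega)=g_j(\Omega,\pi_ax)-g_j(\Omega,\pi_{a-1}x),\qquad x\in S,$$
where the second term is omitted for $a=0$. Since $\pi_ax$ determines $\pi_{a-1}x$, there are at most $2^{da}$ links of order $a$. For $x\in\Gamma\cap S$ we have $\pi_Tx=x$, so $g_j(\cdot,x)$ is a sum of one link of each order.

A link is centered, is bounded by $2$, and vanishes on cells that do not meet $S$. If it has order $a$, then Lemma \ref{variance} gives
\begin{equation}\label{eq:link}
\sum_{\Omega\in\Cset(S,k)}\nu_j(\Omega)\,\EE_\Omega\varphi(\Omega)^2\leq C2^{-4k-a/2}V.
\end{equation}

\section{Proof of the main statement: upper bound}

We keep the assumptions of Section 3 until Section \ref{sec:general}.

\subsection{The rule.}
Let $R\geq200$ be a constant depending only on $d$, to be fixed in Lemma \ref{promotion}. Initially all slices have level $0$. Each round consists of two steps.
\begin{enumerate}
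\item Divide the blocks of this round as in Section \ref{sec:cells}, using the current levels, and draw the points.
\item Consider each slice $S$, and let $k$ be its level. \emph{Promote} $S$ to level $k+1$ if it has a link $\varphi$, of some order $a$, with
\begin{equation}\label{eq:rule}
\Big|\sum_\Omega\varphi(\Omega)\Big|>R\,2^{-k-a/8}\sqrt V,
\end{equation}
where the sum runs over the cells of $\Cset(S,k)$ made so far.
\end{enumerate}
If the new levels are not admissible, we say that the rule \emph{fails}. It then changes no more levels and divides the remaining blocks into cubes of side $1/m$.

\subsection{Promotions are rare.}

\begin{lem}\label{promotion}
If $R$ is large enough, then for $0\leq k\leq K$ and any $u$ distinct slices in the same direction, the probability that all of them reach level $k+1$ is at most $\exp(-uR2^{k-1})$.
\end{lem}

\begin{proof}
Let $S_1,\dots,S_u$ be the slices and $j$ their direction. For each $s$, fix a sign $\sigma_s$ and a link $\varphi_s$ of $S_s$, of order $a_s$. Put
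$$\lambda_s=\frac{2^{2k+a_s/4}}{\sqrt V},\qquad Y_i=\sum_{s=1}^u\sigma_s\lambda_s\,\one\{\Omega_i\in\Cset(S_s,k)\}\,\varphi_s(\Omega_i).$$
The indicators are known before $X_i$ is drawn, so $\EE(Y_i\mid\Fs_{i-1})=0$. At most $\nu_j(\Omega_i)$ terms of the sum are nonzero. By \eqref{eq:nu} and the choice of $K$ and $T$,
$$|Y_i|\leq C(\log N)^{26}\,m^{\frac{d+1}{8}-\frac{d-1}{2}}\leq1$$
for large $m$, because $d\geq2$. By Cauchy--Schwarz and \eqref{eq:link}, on every outcome
$$\sum_{i=1}^N\EE(Y_i^2\mid\Fs_{i-1})\leq\sum_{s=1}^u\lambda_s^2\sum_{\Omega\in\Cset(S_s,k)}\nu_j(\Omega)\,\EE_\Omega\varphi_s(\Omega)^2\leq C_0u,$$
where $C_0$ depends on $d$ but not on $R$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, the process $\exp\sum_{i\leq t}\big(Y_i-\EE(Y_i^2\mid\Fs_{i-1})\big)$ is a supermartingale. Therefore
$$\EE\exp\Big(\sum_{i=1}^NY_i\Big)\leq e^{C_0u}.$$

Suppose that each $S_s$ is promoted from level $k$ because \eqref{eq:rule} holds for $\varphi_s$, the sum having sign $\sigma_s$. No cell joins $\Cset(S_s,k)$ afterwards, so $\sum_iY_i\geq\sum_sR2^{k+a_s/8}$. We apply Markov's inequality and sum over all choices of signs and links. The probability in question is at most
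$$\Big(2e^{C_0}\sum_{a\geq0}2^{da}\exp\big(-R2^{k+a/8}\big)\Big)^u\leq\exp(-uR2^{k-1})\Big(2e^{C_0}\sum_{a\geq0}2^{da}\exp\big(-R2^{a/8-1}\big)\Big)^u.$$
The last bracket is at most $1$ for large $R$.
\end{proof}

\begin{lem}\label{fail}
The rule fails with probability at most $1/N$.
\end{lem}

\begin{proof}
Since $2^K\geq\log N$, the probability that some slice reaches level $K+1$ is at most $dmN^{-R/2}$. Now let $0\leq k<K$ and $u=\lceil2^{-100(k+1)}n\rceil$. The probability that at least $u$ slices of a given group reach level $k+1$ is at most
$$\binom nu\exp(-uR2^{k-1})\leq\Big(e\,2^{100(k+1)}\exp(-R2^{k-1})\Big)^u\leq e^{-u},$$
as $R\geq200$. Here $u\geq m/(2\log N)^{101}$. There are $dr$ groups and $K$ values of $k$, so the claim follows for large $m$.
\end{proof}

\subsection{Summing over the levels.}
Consider a round with admissible levels, a point $x\in\Gamma$ and a direction $j$. Let $k$ be the current level of the slice $S\ni x$ in direction $j$. Given the earlier rounds, the variables $g_j(\Omega,x)$ of this round are independent, centered and bounded by $1$. By Lemma \ref{variance}(a), all but at most $C2^{-8k}V/r$ of them vanish identically. There are at most $N^C$ choices of the round, $x$ and $j$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ we have, for all of these choices,
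\begin{equation}\label{eq:oneround}
\Big|\sum_{\Omega\text{ in the round}}g_j(\Omega,x)\Big|\leq C2^{-4k}\sqrt{\frac{V\log N}{r}}.
\end{equation}

Assume that \eqref{eq:oneround} holds and that the rule does not fail. Fix $x$, $j$ and $S$ as above. The rounds in which $S$ has a given level $k$ are consecutive. The last of them is covered by \eqref{eq:oneround}. If there are others, then $S$ was not promoted at the end of the second to last, so at that moment \eqref{eq:rule} was false for every link. Writing $g_j(\cdot,x)$ as a sum of links, we obtain
$$\Big|\sum_{\Omega\in\Cset(S,k)}g_j(\Omega,x)\Big|\leq\sum_{a\geq0}R2^{-k-a/8}\sqrt V+C2^{-4k}\sqrt{\frac{V\log N}{r}}.$$
Every cell belongs to exactly one of $\Cset(S,0),\dots,\Cset(S,K)$. Summing over $k$ and $j$, and using \eqref{eq:faces} and \eqref{eq:net}, gives $ND_N^*\leq C\sqrt{V(1+(\log N)/r)}$. The excluded event has probability at most $2/N$, and $ND_N^*\leq N$ always. Hence
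\begin{equation}\label{eq:dyadic}
N\,\EE D_N^*(\Pset)\leq Cm^{\frac{d-1}{2}}\left(1+\frac{\log N}{r}\right)^{\frac12}.
\end{equation}

\subsection{General $N$ and $r$.}\label{sec:general}
For arbitrary $r$ we use as many rounds as the largest power of two not exceeding $\min(r,\log N)$. For bounded $m$ we use the grid. So \eqref{eq:dyadic} can be achieved for all $r\geq1$ and all $m=2^t$, $t\geq0$.

For arbitrary $N$, write $N=\sum_t e_t2^{dt}$ with integers $0\leq e_t<2^d$. Cut the cube orthogonally to the first axis into boxes, $e_t$ of which have volume $2^{dt}/N$. In each of these, run an affine copy of the rule for $2^{dt}$ points, with all copies sharing the same $r$ rounds. Every cell is then a box of volume $1/N$. An anchored box meets each piece in an anchored box of that piece, or not at all. Thus
$$N\,\EE D_N^*(\Pset)\leq C\sum_te_t2^{t\frac{d-1}{2}}\left(1+\frac{\log N}{r}\right)^{\frac12}\leq CN^{\frac12-\frac1{2d}}\left(1+\frac{\log N}{r}\right)^{\frac12}.$$
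This proves the upper bound. \qed

\section{Proof of the main statement: lower bound}

The cells are now arbitrary measurable sets. We may assume that $N$ is large: we always have $D_N^*\geq1/(2N)$, and \eqref{eq:whp} is trivial for bounded $N$ and small $c$. Put
$$M=\lceil2N^{1/d}\rceil,\qquad v=N/M\asymp N^{1-\frac1d},$$
so that $v\geq1$. In this section $S$ ranges over the $dM$ slices $\{y:(s-1)/M<y_j\leq s/M\}$. Each is a difference of two anchored boxes, so
\begin{equation}\label{eq:slice}
|\Delta_N(S)|\leq2ND_N^*(\Pset).
\end{equation}

Write $v_i(S)=p_i(S)(1-p_i(S))$ for the conditional variance of the $i$-th increment. We use two facts:
\begin{equation}\label{eq:two}
\sum_{i=1}^Nv_i(S)\leq v\quad\text{for every }S,\qquad\qquad\sum_Sv_i(S)\geq\frac34\quad\text{for every }i.
\end{equation}
The first follows from \eqref{eq:total}. For the second, take two independent uniform points in $\Omega_i$. The sum over the slices in direction $j$ is the probability that these points lie in different slices in that direction. So the whole sum is at least the probability that they lie in different cubes of the grid of mesh $1/M$. This is at least $1-NM^{-d}\geq3/4$.

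\subsection{Any number of rounds.}
We prove \eqref{eq:whp}. Let $\tau_S$ be the first $i$ with $|\Delta_i(S)|>\sqrt v$, and call $S$ \emph{stopped} if there is such an $i$. Otherwise put $\tau_S=N$. Define
\begin{align*}
U_1&=\sum_{S\text{ stopped}}\sgn\big(\Delta_{\tau_S}(S)\big)\big(\Delta_N(S)-\Delta_{\tau_S}(S)\big),\\
U_2&=\sum_S\Big(\Delta_{\tau_S}(S)^2-\sum_{i\leq\tau_S}v_i(S)\Big).
\end{align*}
Both are terminal values of martingales that start at $0$ and have $N$ steps. Since $\sum_S|\one_S(X_i)-p_i(S)|\leq2d$, the increments of the first are bounded by $2d$. Those of the second are bounded by $4d\sqrt v+2d\leq6d\sqrt v$. By Azuma's inequality, with probability at least $1-2e^{-cM}$,
\begin{equation}\label{eq:azuma}
U_1>-\frac{M\sqrt v}{64}\qquad\text{and}\qquad U_2>-\frac N4.
\end{equation}

Suppose that \eqref{eq:azuma} holds and that $|\Delta_N(S)|\leq\frac14\sqrt{v/d}$ for every $S$. Each stopped slice then contributes at most $-\sqrt v/2$ to $U_1$, so at most $M/32$ slices are stopped. A stopped slice has $|\Delta_{\tau_S}(S)|\leq\sqrt v+1\leq2\sqrt v$. Using \eqref{eq:two} for the second estimate, we get
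$$\sum_S\Delta_{\tau_S}(S)^2\leq\frac M{32}\,4v+dM\frac{v}{16d}=\frac{3N}{16},\qquad\sum_S\sum_{i\leq\tau_S}v_i(S)\geq\frac{3N}4-\frac M{32}\,v=\frac{23N}{32}.$$
Hence $U_2<-N/2$, a contradiction. So \eqref{eq:azuma} and \eqref{eq:slice} imply $ND_N^*>\frac18\sqrt{v/d}$. This proves \eqref{eq:whp}, and with it the lower bound on the expectation for $r\geq\log N$.

\subsection{Few rounds.}
Let $r\leq\log N$. Some round contains at least $N/r$ cells. Let the first such round consist of the indices $\tau<i\leq\tau'$. Both $\tau$ and $\tau'$ are stopping times, and the cells of this round are determined by $\Fs_\tau$. Put $Y_S=\Delta_{\tau'}(S)-\Delta_\tau(S)$. Optional stopping, Jensen's inequality and \eqref{eq:slice} give
\begin{equation}\label{eq:jensen}
\EE\max_S|Y_S|\leq2\,\EE\max_S|\Delta_N(S)|\leq4N\,\EE D_N^*(\Pset).
\end{equation}

Condition on $\Fs_\tau$. Then $Y_S$ is a sum of independent centered Bernoulli variables. By \eqref{eq:two}, the variances $v_S$ of these sums satisfy $v_S\leq v$ and $\sum_Sv_S\geq3Mv/(4r)$. In some direction they add up to at least $3Mv/(4dr)$. So at least $M/(4dr)$ slices in that direction have $v_S\geq v/(2dr)$. We call these slices \emph{active}.

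Put $t=\sqrt{(\log N)/(2d)}$, and let $\Phi$ be the standard normal distribution function. For an active slice, the Berry--Esseen theorem gives
$$\PP\big(Y_S>t\sqrt{v_S}\mid\Fs_\tau\big)\geq1-\Phi(t)-\frac{C}{\sqrt{v_S}}\geq\frac{cN^{-\frac1{4d}}}{\sqrt{\log N}}-C\frac{\sqrt{\log N}}{N^{\frac14}}\geq N^{-\frac1{2d}}.$$

If balls are thrown independently into bins, each ball with its own distribution, then the occupancy numbers $B_s$ are negatively associated. In particular $\PP(B_s\leq t_s\text{ for all }s)\leq\prod_s\PP(B_s\leq t_s)$ for any thresholds $t_s$; see \cite{dr}. We apply this with the slices in the chosen direction as bins. The conditional probability that $Y_S\leq t\sqrt{v_S}$ for every active $S$ is then at most
$$\exp\left(-N^{-\frac1{2d}}\frac{M}{4dr}\right)\leq\frac12.$$
Therefore $\EE\max_S|Y_S|\geq c\sqrt{v(\log N)/r}$. With \eqref{eq:jensen}, this completes the proof of Theorem \ref{main}. \qed

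\section{Remarks and comments}

\subsection{The partition principle survives.}
The argument of \cite{ps} carries over, with orthogonality of martingale differences in place of independence. Write $\var_A(f)$ for the variance of $f$ at a uniform point of $A$.

\begin{prop}\label{principle}
For every sequential jittered sample and every $f\in L^2([0,1]^d)$, the average $\frac1N\sum_if(X_i)$ has expectation $\int f$ and variance
$$\frac1{N^2}\,\EE\sum_{i=1}^N\var_{\Omega_i}(f)\leq\frac1N\var_{[0,1]^d}(f).$$
\end{prop}

\begin{proof}
The variables $f(X_i)-N\int_{\Omega_i}f$ are martingale differences, and their sum is $\sum_if(X_i)-N\int f$. This gives the expectation and the variance. For the inequality, sum $\var_{\Omega_i}(f)\leq N\int_{\Omega_i}(f-\int f)^2$ over $i$.
\end{proof}

\subsection{Variances do not see the gain.}
The variance in Proposition \ref{principle} is an average of the variances belonging to fixed partitions. Take $f=\one_{[0,x]}$ and integrate over $x$. It follows that the infimum of the mean square $\mathcal L_2$-discrepancy over all sequential rules \emph{equals} its infimum over fixed partitions into sets of equal measure. For that criterion, additional rounds are of no use.

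\subsection{The gain does not belong to the partition.}
Run our rule with about $\log N$ rounds, keep the final partition, and draw a fresh point in every cell. By the case $r=1$ of Theorem \ref{main}, the factor $\sqrt{\log N}$ returns. The improvement thus comes from the dependence between the cells and the earlier points.

\subsection{Unanchored boxes.}
The discrepancy $D_N$ with respect to all axis-parallel boxes satisfies $D_N^*\leq D_N\leq2^dD_N^*$, so Theorem \ref{main} holds for it as well. It is suggested in \cite{ps} that the grid might be the best partition for $D_N$. Among fixed partitions into sets of equal measure, this is true up to a constant depending on $d$. Among sequential rules, the grid loses a factor of order $\sqrt{\log N}$.

\section{Proof of Theorem 1.2}

We bias the points slightly in favor of a thin random plate. A rule could neutralize this bias only by aligning its cells with the plate. We show that the sample reveals almost nothing about the direction of the plate, and that the biased sample has almost the same law as the original one. The second moment method used for this is standard in detection problems; see \cite{abdl}.

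\subsection{A change of measure.}
Let $\eta\in(0,1)$ be small in terms of $d$ and $\varepsilon$, and put $w=\eta^2N^{-1/d}$. For a unit vector $\theta$ and $t\in\mathbb R$, define the \emph{plate}
$$S(\theta,t)=\{y\in[0,1]^d:t\leq\langle y,\theta\rangle\leq t+w\}.$$
It is a difference of two half-spaces within the cube, so $|\Delta_N(S)|\leq2ND_N^{\mathcal H}$. Since the cube has diameter $\sqrt d$, there is $C_1=C_1(d)$ such that any two plates $S,S'$ with normals $\theta,\theta'$ satisfy
\begin{equation}\label{eq:plates}
|S|\leq C_1w,\qquad|S\cap S'|\leq\frac{C_1w^2}{\sin\angle(\theta,\theta')}.
\end{equation}
Define $\lambda>0$ by
$$\lambda^2=\frac{\log N}{4dC_1Nw}.$$
Then $\lambda\leq1$ for large $N$. Below, $o(1)$ refers to $N\to\infty$ with $d$ and $\eta$ fixed, and is uniform over all rules.

Fix a rule and let $\PP$ be the law of $\omega=(X_1,\dots,X_N)$. For a plate $S$ put
$$Z_S(\omega)=\prod_{i=1}^N\frac{1+\lambda\one_S(X_i)}{1+\lambda p_i(S)}.$$
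This is the density, with respect to $\PP$, of a probability measure $\QQ_S$. Under $\QQ_S$ the cells are chosen by the same rule, but $X_i$ has density proportional to $1+\lambda\one_S$ on $\Omega_i$.

\begin{lem}\label{second}
For any two plates, $\EE_\PP\,Z_SZ_{S'}\leq\exp(\lambda^2N|S\cap S'|)$.
\end{lem}

\begin{proof}
Given $\Fs_{i-1}$, the $i$-th factor of $Z_SZ_{S'}$ has expectation
$$\frac{1+\lambda p_i(S)+\lambda p_i(S')+\lambda^2p_i(S\cap S')}{(1+\lambda p_i(S))(1+\lambda p_i(S'))}\leq\exp\big(\lambda^2p_i(S\cap S')\big).$$
If we divide each factor by the right-hand side, the partial products form a supermartingale. By \eqref{eq:total}, the product of all the divisors is the constant $\exp(\lambda^2N|S\cap S'|)$.
\end{proof}

\subsection{The plate cannot be detected.}
Let $\QQ$ be the law of the following experiment.
\begin{enumerate}
\item Choose $x\in[0,1]^d$, a unit vector $\theta$ and $s\in[0,w]$ independently and uniformly. Put $t=\langle x,\theta\rangle-s$ and $S=S(\theta,t)$.
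\item Draw $\omega$ from $\QQ_S$.
\item Draw $y$ uniformly from the cell of $\omega$ that contains $x$.
\end{enumerate}
The triple $(x,\theta,t)$ has density $w^{-1}\one\{x\in S(\theta,t)\}$. So, given $(\theta,t,\omega)$, the point $x$ is uniform in $S$. Given $\theta$, the variable $t$ has density $|S|/w$ on an interval of length at most $\sqrt d+w\leq2\sqrt d$. With $\beta=\varepsilon/(10\sqrt d)$ this gives
\begin{equation}\label{eq:volume}
\QQ(|S|<\beta w)\leq\varepsilon/5.
\end{equation}

Fix a partition of the unit sphere into finitely many patches of positive measure and diameter at most $\eta$. Let $\Theta$ be the patch containing $\theta$.

\begin{lem}\label{hidden}
Under $\QQ$, the law of $(x,\Theta,\omega)$ is within $o(1)$ in total variation of the product of the law of $x$, the law of $\Theta$ and $\PP$.
\end{lem}

\begin{proof}
The variables $x$ and $\Theta$ are independent. Given both, $\omega$ has a density $\bar Z$ with respect to $\PP$, namely the conditional average of $Z_S$. By Lemma \ref{second}, $\EE_\PP\bar Z^2$ is at most the average of $\exp(\lambda^2N|S\cap S'|)$ over two conditionally independent plates. Their normals $\theta,\theta'$ are uniform in $\Theta$.

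If $\sin\angle(\theta,\theta')\geq\sqrt w$, the exponent is at most $\sqrt w\log N=o(1)$ by \eqref{eq:plates}. The opposite case has probability at most $C_\eta\sqrt w\leq C_\eta N^{-1/(2d)}$, where $C_\eta$ depends on $d$ and $\eta$. In that case the exponent is at most $(\log N)/(4d)$. Hence, uniformly in $x$ and $\Theta$,
$$\EE_\PP\bar Z^2\leq1+o(1)+C_\eta N^{-\frac1{4d}}=1+o(1).$$
As $\EE_\PP\bar Z=1$, it follows that $\EE_\PP|\bar Z-1|=o(1)$.
\end{proof}

\subsection{The cells are not aligned with the plate.}
Suppose that $y\in S$. Then $|\langle y-x,\theta\rangle|\leq w$, and there are two possibilities.

The first is $|y-x|\leq\eta N^{-1/d}$. Since $y$ is uniform in a set of measure $1/N$, this has probability at most $(2\eta)^d$.

Otherwise the unit vector $e=(y-x)/|y-x|$ satisfies $|\langle e,\theta\rangle|\leq\eta$. Then the whole patch $\Theta$ lies in the band $\{\theta':|\langle e,\theta'\rangle|\leq2\eta\}$. Now $y$ is generated from $x$ and $\omega$ alone. Under the product law of Lemma \ref{hidden}, the patch $\Theta$ is therefore independent of $e$, and the probability of this inclusion is at most the measure of the band, which is at most $C\eta$. Under $\QQ$ it is at most $C\eta+o(1)$.

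We fix $\eta$ so small that these bounds give $\QQ(y\in S)\leq\varepsilon/10$ for large $N$. Write $p_i=p_i(S)$. Since $x$ is conditionally uniform in $S$,
$$\QQ(y\in S\mid\theta,t,\omega)=\frac{1}{N|S|}\sum_{i=1}^Np_i^2.$$
By Markov's inequality, this exceeds $1/2$ with probability at most $\varepsilon/5$. Together with \eqref{eq:total} and \eqref{eq:volume}, we find that with $\QQ$-probability at least $1-2\varepsilon/5$,
\begin{equation}\label{eq:cut}
\sum_{i=1}^Np_i(1-p_i)\geq\frac{N|S|}{2}\geq\frac{\beta Nw}{2}.
\end{equation}

\subsection{Conclusion.}
Under $\QQ_S$, the conditional probability that $X_i\in S$ is $\tilde p_i=(1+\lambda)p_i/(1+\lambda p_i)$. Since $\lambda\leq1$,
$$\tilde p_i-p_i\geq\tfrac12\lambda p_i(1-p_i)\qquad\text{and}\qquad\tilde p_i\leq2p_i.$$
The sum of martingale differences $L=\sum_i(\one_S(X_i)-\tilde p_i)$ thus has second moment at most $2N|S|\leq2C_1Nw$. By Chebyshev's inequality, $|L|\leq\sqrt{10C_1Nw/\varepsilon}$ with probability at least $1-\varepsilon/5$. When this and \eqref{eq:cut} both hold,
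$$\Delta_N(S)=\sum_{i=1}^N(\tilde p_i-p_i)+L\geq\sqrt{Nw}\left(\frac\beta4\sqrt{\frac{\log N}{4dC_1}}-\sqrt{\frac{10C_1}{\varepsilon}}\right).$$
Recall that $Nw=\eta^2N^{1-1/d}$. For some $c=c(d,\varepsilon)>0$ and all large $N$, the event
$$D_N^{\mathcal H}(\Pset)\geq c\,\frac{(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}$$
therefore has $\QQ$-probability at least $1-3\varepsilon/5$. This event depends only on $\omega$. By Lemma \ref{hidden}, its $\PP$-probability is at least $1-3\varepsilon/5-o(1)\geq1-\varepsilon$. \qed

\end{document}
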